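\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_w}

\title{Vanishing Exploration in Multi-Agent Competition:\\ Convergence and Equilibrium Selection without Timescale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leonardos, Piliouras and Spendlove proved that smooth Q-learning with constant positive exploration rates converges to the quantal response equilibrium of any weighted zero-sum polymatrix game. They left open which Nash equilibrium is selected when exploration is phased out. We extend their theorem to rates that vary in time and vanish at unrelated speeds. For a class of schedules that contains all bounded exp-log formulas, Q-learning converges in every weighted monotone game, to a limit independent of the starting point, if and only if each agent's total exploration is infinite. No slow variation is needed. In weighted zero-sum polymatrix games we identify the selected Nash equilibrium through an explicit concave program, whatever the relative sizes of the rates. Finally, rates of order $t^{-1/2}$ give Nash gap $O(t^{-1/2})$ at all times, uniformly over bounded payoffs, and no schedule achieves a better exponent.
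\end{abstract}

\section{Introduction}

In a two-agent zero-sum game, all equilibria pay the same. In a network of such games, a continuum of equilibria may divide the payoffs in different ways \cite{CCDP}. It therefore matters which equilibrium learning agents reach.

Leonardos, Piliouras and Spendlove \cite[Theorem 4.1]{LPS} showed that, in weighted zero-sum polymatrix games, smooth Q-learning with constant exploration rates $T_k>0$ converges exponentially fast to the unique quantal response equilibrium (QRE). A QRE is in general not a Nash equilibrium. They therefore proposed lowering the rates slowly, so that play follows the moving QRE, and studied the outcome by simulation \cite[Appendix C.5]{LPS}.

Their theorem does not say which schedules work. Its contraction rate is $\min_kT_k$, which vanishes together with the exploration. If $T_k=1/(t\ln t)$, for instance, the relative change in the rates is faster than the contraction. Moreover, the QRE may approach the boundary of the simplex, where the Lyapunov function is singular. This leads to our question:

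\textit{If each agent phases out exploration on its own schedule, does Q-learning converge? To which equilibrium, and how fast?}

\paragraph{Model and Results.}
We study the dynamics of \cite{LPS} with time-dependent rates $T_k(t)$. Our main result (Theorem~\ref{thm:main}) replaces the hypothesis that $T_k$ is a positive constant by $\int_0^\infty T_k=\infty$, which is necessary for a guarantee covering all games. It applies to all \emph{regular} schedules (Definition~\ref{def:regular}). For example, three agents may use $1/\ln t$, $t^{-1/2}$ and $1/(t\ln t)$. Some regularity is needed: there are nonincreasing, nonintegrable, vanishing rates, within a factor two of each other, for which the Nash gap does not tend to zero (Proposition~\ref{prop:irregular}).

Theorem~\ref{thm:selection} answers the selection question of \cite{LPS}. The selected equilibrium balances the agents' entropies against exponentially small terms that come from unused actions. Under polynomial cooling only the entropies matter. Under logarithmic cooling the small terms can decide the outcome. In the network game of \cite{LPS}, they make two agents divide a stake in proportion to their exploration rates. Theorem~\ref{thm:rate} shows that the best worst-case convergence exponent over all schedules is exactly $1/2$.

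\paragraph{Other Related Works.}
For constant rates, Hussain, Belardinelli and Piliouras \cite{HBP} extended convergence to weighted monotone games, and we work in that class. See also \cite{GP} for discounted mirror descent, \cite{HLBP} for general networks with sufficient exploration, and \cite{ACC,Sok} for discrete-time methods. Vanishing regularization has been analyzed for best-reply dynamics \cite{HLMS} and, with a common power-law rate, for bandit learning in two-agent games \cite{CLWZ23}.

The closest convergence results concern Euclidean Tikhonov regularization. Cominetti, Peypouquet and Sorin \cite{CPS} prove convergence of monotone flows in Hilbert space for a single vanishing, nonintegrable parameter of bounded variation. Kannan and Shanbhag \cite{KS} allow partially coordinated parameters. The idea of following a regularization path of finite length is due to Attouch and Cominetti \cite{AC}, and o-minimality has been applied to central paths in \cite{GDP}. We use both ideas. The additional step in the entropic setting is a one-sided estimate that remains valid near the boundary (Lemma~\ref{lem:drift}).

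Maximum-entropy equilibria of two-agent zero-sum games are a familiar selection \cite{Bal,Leal}. The two terms of our program are reminiscent of the dual and primal limits of the exponential penalty method \cite{CSM}. Our lower bound exploits stale scores, as does that of \cite{Forget} for optimistic multiplicative weights. It concerns Q-learning only: other algorithms attain an $O(1/t)$ last-iterate rate \cite{CLWZ25}.

\section{Game-Theoretic Preliminaries}

A game $\Gamma$ has agents $k\in V=\{1,\dots,n\}$, $n\ge2$, with finite action sets $S_k$ of size at most $m$, $m\ge2$. Mixed profiles are $x\in\Delta=\prod_k\Delta_k$. The expected reward of action $i\in S_k$ against $x_{-k}$ is $r_{ki}(x)$, and $u_k(x)=x_k^\top r_k(x)$. The \emph{slack} of an action and the \emph{Nash gap} are
\[
\sigma_{ki}(x)=\max_jr_{kj}(x)-r_{ki}(x),\qquad \Gap(x)=\max_k x_k^\top\sigma_k(x).
\]
The set of Nash equilibria is $\N=\{x:\Gap(x)=0\}$.

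Given weights $w_k>0$, write $\ip ab=\sum_kw_ka_k^\top b_k$. The norm $\|\cdot\|$ is the $\ell^1$ norm. We use the entropy $H(x_k)=-x_k^\top\ln x_k$, the KL-divergence $D(p_k\|x_k)=p_k^\top\ln(p_k/x_k)$, and $D_w(p\|x)=\sum_kw_kD(p_k\|x_k)$. Pinsker's inequality states that $D(p_k\|x_k)\ge\frac12\|p_k-x_k\|^2$.

\paragraph{Weighted Monotone Games.}
$\Gamma$ is \emph{weighted monotone} if, for some weights,
\begin{equation}\label{eq:mono}
\ip{x-x'}{r(x)-r(x')}\le0\qquad\text{for all }x,x'\in\Delta.
\end{equation}

\paragraph{Weighted Zero-Sum Polymatrix Games.}
These are the games with $r_k(x)=\sum_{l\ne k}A_{kl}x_l$ and $\ip x{r(x)}=0$ on $\Delta$. Applying the last identity to $x$, $x'$ and $(x+x')/2$ gives, as in \cite{LPS},
\begin{equation}\label{eq:skew}
\ip x{r(x')}+\ip{x'}{r(x)}=0.
\end{equation}
Hence these games satisfy \eqref{eq:mono} with equality.

\section{Joint-learning Model: Q-learning with Exploration Schedules}\label{sec:model}

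\paragraph{Q-learning.}
A \emph{schedule} is a locally bounded measurable map $T:[0,\infty)\to[0,\infty)^n$. We write $T_{\min}$ and $T_{\max}$ for its smallest and largest coordinates. The Q-learning dynamics are
\begin{equation}\label{eq:Q}
\dot x_{ki}=x_{ki}\Big[r_{ki}(x)-x_k^\top r_k(x)-T_k(t)\big(\ln x_{ki}-x_k^\top\ln x_k\big)\Big].
\end{equation}
For an interior starting point they are equivalent to the score equations
\begin{equation}\label{eq:score}
\dot y_k=r_k(x)-T_k(t)y_k,\qquad x_{ki}=e^{y_{ki}}\Big/\sum\nolimits_je^{y_{kj}}.
\end{equation}
Thus trajectories exist for all time, are unique and locally Lipschitz, and stay interior. Differential relations are understood almost everywhere.

\paragraph{Quantal Response Equilibria.}
A QRE \cite{MP} at rates $T\in(0,\infty)^n$ is a profile with
\begin{equation}\label{eq:qre}
p_{ki}=e^{r_{ki}(p)/T_k}\Big/\sum\nolimits_je^{r_{kj}(p)/T_k}.
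\end{equation}
Equivalently, $r_{ki}(p)-T_k\ln p_{ki}$ does not depend on $i$. Equivalently again, $p_k$ maximizes $x_k^\top r_k(p)+T_kH(x_k)$. The following facts are standard; Appendix~\ref{app:model} gives the proof.

\begin{proposition}\label{prop:qre}
A weighted monotone game has a unique QRE $p(T)$ for each $T\in(0,\infty)^n$. The map $T\mapsto p(T)$ is smooth, and $\Gap(p(T))\le T_{\max}\ln m$.
\end{proposition}

\paragraph{Exploration Schedules.}
Call a function \emph{definable} if its graph is first-order definable, with real parameters, in $(\R,+,\cdot,<,\exp)$. This includes every expression built from constants, arithmetic operations, $\exp$, $\ln$, real powers, $\max$ and $\min$. We use one fact about such functions. By Wilkie's theorem \cite{Wil} and the monotonicity theorem \cite[Chapters 3 and 7]{vdD}, \emph{a definable real function on a half-line is eventually $C^1$ and monotone}. In particular, it eventually has constant sign.

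\begin{definition}[Regular Schedules]\label{def:regular}
A schedule $T$ is \emph{regular} if
\begin{equation}\label{eq:regular}
\|T(t)-\gamma(\theta(t))\|\le\varepsilon(t)T_{\min}(t)+\zeta(t),
\end{equation}
where the \emph{curve} $\gamma:[0,\infty)\to(0,\infty)^n$ is bounded, continuous and definable, the \emph{clock} $\theta\ge0$ is nondecreasing and unbounded, $\varepsilon\ge0$ is bounded and tends to $0$, and $\zeta\ge0$ is integrable.
\end{definition}

The clock need not be definable or continuous, and $\zeta$ absorbs any behavior on a bounded interval. The following schedules are regular.
\begin{itemize}
\item Each agent eventually follows its own bounded positive exp-log formula. No relation between the formulas is required.
\item The rates converge, in any manner, to positive limits.
\item $T_k(t)=(\tau_k+o(1))f(t)$, where $\tau_k>0$ and $f>0$ is any nonincreasing function tending to $0$, such as a step decay. Take $\gamma(s)=f(0)\tau/(1+s)$ and $\theta=f(0)/f-1$.
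\end{itemize}

\section{Convergence of Q-learning with Vanishing Exploration}\label{sec:conv}

Complete proofs for this section are in Appendix~\ref{app:conv}.

\paragraph{Main Result.}
Infinite total exploration is the exact requirement on a regular schedule.

\begin{theorem}[Convergence of Q-learning]\label{thm:main}
Let $\Gamma$ be a weighted monotone game, for example a weighted zero-sum polymatrix game. Let $T$ be a regular schedule with curve $\gamma$, and suppose that
\begin{equation}\label{eq:infinite}
\int_0^\infty T_k(t)\,dt=\infty\qquad\text{for every }k\in V.
\end{equation}
Then $p^*=\lim_{s\to\infty}p(\gamma(s))$ exists, and every interior trajectory of \eqref{eq:Q} converges to $p^*$. Each $p_k^*$ maximizes $x_k^\top r_k(p^*)+\gamma_k(\infty)H(x_k)$. In particular, $p^*$ is a Nash equilibrium if $\gamma\to0$.

Conversely, if a schedule violates \eqref{eq:infinite}, there is a zero-sum polymatrix game whose interior trajectories have no common limit.
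\end{theorem}

\begin{proof}[Sketch of Proof]
We compare the trajectory with the QRE of a reference schedule.

\begin{lemma}\label{lem:derivative}
Let $\bar T$ be a positive, locally Lipschitz schedule on an interval. Put $p=p(\bar T(t))$ and $\Phi(t)=D_w(p\|x(t))$, where $x$ is an interior trajectory. Then
\begin{align*}
\dot\Phi\le{}&-\sum_kw_k\big[T_kD(p_k\|x_k)+\bar T_kD(x_k\|p_k)\big]\\
&+\sum_kw_k(\bar T_k-T_k)\big[H(p_k)-H(x_k)\big]+\ip{\dot p}{\ln(p/x)},
\end{align*}
with equality in weighted zero-sum polymatrix games.
\end{lemma}

For constant $T=\bar T$, the second line vanishes, and we recover the identity and the exponential rate of \cite{LPS}. In general the last term is the obstacle, since $\ln(p/x)$ is unbounded and a small $\Phi$ does not control it where $p_{ki}$ is small. The next lemma uses the sign of $\dot p_{ki}$.

\begin{lemma}\label{lem:drift}
Let $p(t)$, $t\ge t_0$, be a locally Lipschitz interior path with monotone coordinates. There are integrable $g_1,g_2\ge0$ such that, for every interior $x$,
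\[
\ip{\dot p(t)}{\ln(p(t)/x)}\le g_1(t)D_w(p(t)\|x)+g_2(t).
\]
\end{lemma}

The path $p\circ\gamma$ is definable, so its coordinates are eventually monotone. The two lemmas and Gr\"onwall's inequality then give $\Phi\to0$.
\end{proof}

\paragraph{Equilibrium Selection.}
In a weighted zero-sum polymatrix game, $\N$ is a polytope on which all slacks are affine (Lemma~\ref{lem:nash}). The function
\begin{equation}\label{eq:F}
F_T(q)=\sum_kw_kT_k\Big[H(q_k)-\sum_{i\in S_k}e^{-\sigma_{ki}(q)/T_k}\Big],\qquad q\in\N,
\end{equation}
is therefore strictly concave. Let $q(T)$ be its maximizer over $\N$.

\begin{theorem}[The Selected Equilibrium]\label{thm:selection}
In a weighted zero-sum polymatrix game, $\|p(T)-q(T)\|\to0$ as $T\to0$ in $(0,\infty)^n$, with no restriction on the ratios $T_k/T_l$. Hence, if $\gamma\to0$ in Theorem~\ref{thm:main}, Q-learning converges to $\lim_{s\to\infty}q(\gamma(s))$.
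\end{theorem}

For positive slacks, the exponential terms represent rare mistakes. One agent's mistakes can outweigh the entropy of another agent whose rate is far smaller. When this does not happen, the program simplifies.

By definability, each ratio $\gamma_k/\gamma_l$ has a limit in $[0,\infty]$. Group the agents into tiers $V_1,V_2,\dots$, so that ratios within a tier have finite positive limits and later tiers have negligible rates compared with earlier ones. Fix $k_j\in V_j$, and put
\[
E_j(q)=\sum_{k\in V_j}w_k\tau_kH(q_k),\qquad \tau_k=\lim\gamma_k/\gamma_{k_j}\quad(k\in V_j).
\]

\begin{corollary}\label{cor:lex}
In a weighted zero-sum polymatrix game, suppose that $\gamma\to0$ and $\gamma_{\max}\ln(1/\gamma_{\min})\to0$. Then $p^*$ is the unique lexicographic maximizer of $(E_1,E_2,\dots)$ over $\N$.
\end{corollary}

A definable schedule satisfying \eqref{eq:infinite} eventually has $T_{\min}\ge t^{-2}$. For such schedules the corollary applies whenever $T_{\max}=o(1/\ln t)$. Section~\ref{sec:examples} shows that $O(1/\ln t)$ is not enough.

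\paragraph{Speed of Convergence.}
If the horizon $t$ is known, the constant rates $2\ln t/t$ give gap $O(\ln t/t)$ at time $t$, by \cite{LPS}. A single schedule that must perform well at all times is necessarily slower.

\begin{theorem}[Optimal Anytime Exponent]\label{thm:rate}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\Gamma$ be weighted monotone with payoffs in $[-1,1]$, and let $T_k(t)=\tau_k/\sqrt{1+t}$ with $\tau_k>0$. Put $\ell=1+\ln m$, $W=\sum_kw_k\tau_k$ and $\kappa=\big(W\sum_k(w_k\tau_k)^{-1}\big)^{1/2}$. If $\tau_{\min}^2\ge4\ell\kappa$, then $\Phi(t)=D_w(p(T(t))\|x(t))$ satisfies
\[
\Phi(t)\le\Phi(0)e^{-\tau_{\min}(\sqrt{1+t}-1)}+\frac{3\ell^2W}{\tau_{\min}^3(1+t)}.
\]
Consequently $\Gap(x(t))\le C/\sqrt{1+t}$, where $C$ depends only on $n,m,w,\tau$ and the interior point $x(0)$.
\item[(ii)] Let $T$ be any schedule for two agents, regular or not, and let $\beta>1/2$. There is no constant $C$ such that, from the uniform start, $\Gap(x(t))\le Ct^{-\beta}$ for all $t\ge1$ and all zero-sum games with payoffs in $[-1,1]$ and at most three actions per agent.
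\end{enumerate}
\end{theorem}

Scaling $\tau$ leaves $\kappa$ unchanged, so part (i) applies to every large enough multiple of any positive vector.

\section{Examples: Equilibrium Selection in Competitive Games}\label{sec:examples}

\paragraph{The Match-Mismatch Network.}
In this game from \cite{LPS}, agents $1,\dots,n$ choose actions $\pm1$ with means $a_k$, and receive $u_k=a_k(a_{k+1}-a_{k-1})$. Two dummy agents with fixed actions $a_0=1$ and $a_{n+1}=-1$ make the game zero-sum.

Let $n$ be odd. Any profile with $a_k=-1$ for odd $k$ and $1>a_2>a_4>\dots>a_{n-1}>-1$ is an equilibrium at which the odd agents have strict preferences. By Lemma~\ref{lem:nash}, they play $-1$ in every equilibrium. The profile in which all even agents mix uniformly is also an equilibrium, and it maximizes all the entropies at once. By Corollary~\ref{cor:lex}, it is selected by every definable schedule with \eqref{eq:infinite} and $T_{\max}=o(1/\ln t)$.

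For $n=3$, the equilibria are parametrized by $a=a_2\in[-1,1]$, and agents 1 and 3 receive $1-a$ and $1+a$. The selection $a=0$ is the equal split seen in the simulations of \cite{LPS}. Slower cooling changes it. For large $t$, let
\[
T_1=c_1/\ln t,\qquad T_2=1/t,\qquad T_3=c_3/\ln t,\qquad c_1,c_3>0,\quad c_1+c_3\ge4.
\]
Differentiating \eqref{eq:F} gives
\[
F_T'(a)=-t^{-1}\artanh a-2t^{-2(1-a)/c_1}+2t^{-2(1+a)/c_3}.
\]
The last two exponents both equal $-4/(c_1+c_3)\ge-1$ at $a^*=(c_3-c_1)/(c_1+c_3)$. So, for fixed $a\in(-1,1)$, the derivative is eventually negative if $a>a^*$ and positive if $a<a^*$. By Theorem~\ref{thm:selection}, Q-learning selects $a^*$, and
\[
u_1\to\frac{2c_1}{c_1+c_3},\qquad u_3\to\frac{2c_3}{c_1+c_3}.
\]
The two agents divide the stake in proportion to their exploration rates, although both end up playing pure strategies.

\paragraph{Irregular Schedules.}
Monotonicity of the rates cannot replace regularity, even for convergence to the set $\N$. The proof is in Appendix~\ref{app:examples}.

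\begin{proposition}\label{prop:irregular}
There are a zero-sum polymatrix game with four two-action agents and a nonincreasing schedule $T\to0$, satisfying \eqref{eq:infinite} and $T_{\max}\le2T_{\min}$, such that $\limsup_{t\to\infty}\Gap(x(t))>0$ from the uniform start.
\end{proposition}

\section{Conclusions}

Under regular schedules, Q-learning in competitive games needs neither persistent exploration nor a separation of timescales. Infinite total exploration suffices, and in zero-sum networks the limit is determined by \eqref{eq:F}. Our results are for continuous time and expected rewards. Their counterparts for sampled rewards, and a description of the irregular schedules that converge, are not addressed here.

\appendix
\section{Omitted Proofs: Section \ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Proposition \ref{prop:qre}]
Brouwer's theorem gives a solution of \eqref{eq:qre}. For two solutions $p,p'$,
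\[
0\ge\ip{p-p'}{r(p)-r(p')}=\sum_kw_kT_k(p_k-p_k')^\top(\ln p_k-\ln p_k'),
\]
which forces $p=p'$.

Let $\Pi$ subtract the mean from each agent's block. The QRE solves $\Pi(r_k(p)-T_k\ln p_k)_k=0$. By \eqref{eq:mono}, the derivative $J$ of the left side in $p$ satisfies $\ip v{Jv}\le-\sum_{k,i}w_kT_kv_{ki}^2/p_{ki}$ on the tangent space of $\Delta$. So $J$ is invertible there, and the implicit function theorem gives smoothness. Finally, $p_k^\top r_k(p)+T_kH(p_k)\ge\max_ir_{ki}(p)$ and $H\le\ln m$ give the bound on the gap.
\end{proof}

\section{Omitted Proofs: Section \ref{sec:conv}}\label{app:conv}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Lemma \ref{lem:derivative}]
Since $\sum_i\dot p_{ki}=0$, equation \eqref{eq:Q} gives
\begin{equation}\label{eq:basic}
\frac d{dt}D(p_k\|x_k)=\dot p_k^\top\ln(p_k/x_k)+(x_k-p_k)^\top\big[r_k(x)-T_k\ln x_k\big].
\end{equation}
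By \eqref{eq:mono} and \eqref{eq:qre},
\[
\ip{x-p}{r(x)}\le\ip{x-p}{r(p)}=\sum_kw_k\bar T_k(x_k-p_k)^\top\ln p_k,
\]
with equality in the zero-sum case. Sum \eqref{eq:basic} with weights $w_k$ and substitute
\begin{align*}
(x_k-p_k)^\top\ln x_k&=H(p_k)-H(x_k)+D(p_k\|x_k),\\
(x_k-p_k)^\top\ln p_k&=H(p_k)-H(x_k)-D(x_k\|p_k).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
If $\dot p_{ki}\le0$, then $x_{ki}\le1$ gives $\dot p_{ki}\ln(p_{ki}/x_{ki})\le|\dot p_{ki}||\ln p_{ki}|$.

Suppose $\dot p_{ki}>0$. All summands in $D(p_k\|x_k)=\sum_j[p_{kj}\ln(p_{kj}/x_{kj})-p_{kj}+x_{kj}]$ are nonnegative. Hence $p_{ki}\ln(p_{ki}/x_{ki})\le D(p_k\|x_k)+p_{ki}$, and
\[
w_k\dot p_{ki}\ln(p_{ki}/x_{ki})\le\frac{\dot p_{ki}}{p_{ki}}D_w(p\|x)+w_k\dot p_{ki}.
\]
The inequality therefore holds with
\[
g_1=\sum_{k,i}\frac{\max(\dot p_{ki},0)}{p_{ki}},\qquad g_2=\sum_{k,i}w_k|\dot p_{ki}|\,(1+|\ln p_{ki}|).
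\]
The coordinates are monotone, so $\int g_1\le\sum_{k,i}\ln(1/p_{ki}(t_0))$ and $\int g_2\le\sum_{k,i}w_k\int_0^1(1+|\ln z|)\,dz$. Both are finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that the clock is locally Lipschitz. To see this, replace $\theta$ on each $[j,j+1]$ by its linear interpolation on a uniform grid. As the mesh shrinks, the interpolants converge at every continuity point of $\theta$, hence almost everywhere. By dominated convergence, a fine enough mesh changes $\gamma\circ\theta$ by at most $2^{-j}$ in $L^1[j,j+1]$. The new clock is nondecreasing and unbounded, and $\zeta$ absorbs the change.

By uniqueness, \eqref{eq:qre} defines the graph of $p\circ\gamma$, so this path is definable. Choose $s_0$ such that, on $[s_0,\infty)$, all $\gamma_k$ and $p_{ki}\circ\gamma$ are $C^1$ and monotone, and one index $k_0$ attains $\min_k\gamma_k$. Then $\gamma(\infty)$ and $p^*$ exist. The stated optimality of $p_k^*$ follows by passing to the limit in that of the QRE.

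Set $\bar T=\gamma\circ\theta$, and choose $t_0$ with $\theta(t_0)\ge s_0$. For $t\ge t_0$,
\[
T_{k_0}\le T_{\min}+\|T-\bar T\|\le(1+\varepsilon)T_{\min}+\zeta.
\]
So \eqref{eq:infinite} implies $\int T_{\min}=\infty$.

The path $p(\bar T(t))$ has monotone coordinates on $[t_0,\infty)$. With $L=\max_kw_k\ln m$, Lemmas~\ref{lem:derivative} and~\ref{lem:drift} and \eqref{eq:regular} yield
\[
\dot\Phi\le-(T_{\min}-g_1)\Phi+g_2+L\zeta+L\varepsilon T_{\min}.
\]
Let $G=\int_{t_0}^\infty g_1$. For $t\ge t_1\ge t_0$, Gr\"onwall's inequality gives
\[
\Phi(t)\le e^G\Big[\Phi(t_1)e^{-\int_{t_1}^tT_{\min}}+\int_{t_1}^\infty(g_2+L\zeta)+L\sup_{s\ge t_1}\varepsilon(s)\Big].
\]
Letting $t\to\infty$ and then $t_1\to\infty$ shows that $\Phi\to0$. By Pinsker's inequality, $x(t)\to p^*$.

For the converse, take two actions per agent and all payoffs zero. Then $y_k(t)=e^{-\int_0^tT_k}y_k(0)$. If $T_k$ is integrable, different starting strategies of agent $k$ have different limits.
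\end{proof}

\subsection{Proof of Theorem \ref{thm:selection}}

We first record the linear programming structure of $\N$, which goes back to \cite{CCDP}. Call an action \emph{used} if it has positive probability in some Nash equilibrium.

\begin{lemma}\label{lem:nash}
In a weighted zero-sum polymatrix game, $\N$ is a polytope, used actions have slack zero throughout $\N$, and $\sigma$ is affine on $\N$. Moreover, for $q,q'\in\N$ and $p=p(T)$,
\begin{equation}\label{eq:transfer}
\sum_kw_kT_k(q_k-q_k')^\top\ln p_k=\ip p{\sigma(q)-\sigma(q')}.
\end{equation}
\end{lemma}

\begin{proof}
The function $\ip x{\sigma(x)}=\sum_kw_k\max_jr_{kj}(x)$ is convex, piecewise linear and nonnegative. Its zero set is $\N$, which is thus a polytope. For $q\in\N$ and $x\in\Delta$, equation \eqref{eq:skew} now gives
\begin{equation}\label{eq:slack}
\ip x{\sigma(q)}=-\ip x{r(q)}=\ip q{r(x)}.
\end{equation}
For $q,q'\in\N$, it follows that $\ip{q'}{\sigma(q)}+\ip q{\sigma(q')}=0$. Both terms are nonnegative, so used actions have slack zero. If $j$ is a used action of agent $k$, then $\sigma_{ki}=r_{kj}-r_{ki}$ on $\N$, which is affine. Finally, the left side of \eqref{eq:transfer} equals $\ip{q-q'}{r(p)}$ by \eqref{eq:qre}, and \eqref{eq:slack} turns this into the right side.
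\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:selection}]
Take any sequence $T\to0$ along which $p=p(T)\to p^*$ and $q=q(T)\to q^*$. Both limits lie in $\N$. Put $d=q^*-p^*$ and $\xi=\sigma(q^*)-\sigma(p^*)$. By compactness, it suffices to show that $d=0$.

The entropy has infinite slope at zero, so the maximizer $q$ gives positive probability to every used action. In particular, $q_{ki}>0$ whenever $d_{ki}\ne0$. Far along the sequence, every constraint of the polytope $\N$ that is active at $q$ is also active at $q^*$. Since $q^*-d\in\N$, the direction $-d$ is then feasible at $q$. The derivative of $F_T$ in this direction is nonpositive:
\[
\sum_{k,i:\,d_{ki}\ne0}w_kT_kd_{ki}\ln q_{ki}-\sum_{k,i}w_k\xi_{ki}e^{-\sigma_{ki}(q)/T_k}\le0.
\]
Subtracting \eqref{eq:transfer} for the pair $q^*,p^*$ gives
\begin{equation}\label{eq:signs}
\sum_{k,i:\,d_{ki}\ne0}w_kT_kd_{ki}\ln\frac{q_{ki}}{p_{ki}}+\sum_{k,i}w_k\xi_{ki}\Big(p_{ki}-e^{-\sigma_{ki}(q)/T_k}\Big)\le0.
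\end{equation}

Since $q_{ki}-p_{ki}\to d_{ki}$, every term of the first sum is eventually positive. For the second sum, \eqref{eq:qre} gives
\begin{equation}\label{eq:tremble}
\sigma_{ki}(p)\le-T_k\ln p_{ki}\le\sigma_{ki}(p)+T_k\ln m.
\end{equation}
Thus $T_k\ln p_{ki}+\sigma_{ki}(q)\to\xi_{ki}$. If $\xi_{ki}\ne0$, then $p_{ki}-e^{-\sigma_{ki}(q)/T_k}$ eventually has the sign of $\xi_{ki}$. So every term of the second sum is eventually nonnegative. By \eqref{eq:signs}, the first sum is empty, that is, $d=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lex}]
By compactness and strict concavity, there is a unique lexicographic maximizer $q^*$. Suppose that $d=q^*-p^*\ne0$, and let $V_j$ be the first tier on which $d$ is nonzero. Write $p=p(\gamma(s))$. By \eqref{eq:transfer} and \eqref{eq:tremble}, there are $c,C>0$ such that, for large $s$,
\[
\sum_kw_k\gamma_kd_k^\top\ln p_k\ge-\ip p{\sigma(p^*)}\ge-Ce^{-c/\gamma_{\max}}.
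\]
The right side is $o(\gamma_{\min})$ by hypothesis. On the other hand, $D(p_k^*\|p_k)\to0$ and Pinsker's inequality give
\begin{align*}
d_k^\top\ln p_k&=H(p_k^*)-H(q_k^*)+D(p_k^*\|p_k)-D(q_k^*\|p_k)\\
&\le H(p_k^*)-H(q_k^*)-\tfrac12\|d_k\|^2+o(1).
\end{align*}
Earlier tiers contribute zero to the sum. Insert this bound for the remaining tiers, divide by $\gamma_{k_j}$, and let $s\to\infty$. We obtain
\[
E_j(p^*)-E_j(q^*)\ge\tfrac12\sum_{k\in V_j}w_k\tau_k\|d_k\|^2>0.
\]
Since $p^*$ and $q^*$ agree on earlier tiers, this contradicts the choice of $q^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{proof}[Proof of part (i)]
Put $p=p(T(t))$, $v_{ki}=\dot p_{ki}/p_{ki}$ and $\rho=1/(2(1+t))$, so that $\dot T_k=-\rho T_k$. Write $\dot r$ for the time derivative of $r(p)$.

\emph{Step 1: the speed of the QRE.} Differentiating \eqref{eq:qre} gives
\begin{equation}\label{eq:v}
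T_kv_{ki}=\dot r_{ki}+\rho T_k\ln p_{ki}+\lambda_k,
\end{equation}
where $\lambda_k$ does not depend on $i$. Let $I=\sum_{k,i}w_kT_kp_{ki}v_{ki}^2$. Multiply \eqref{eq:v} by $w_k\dot p_{ki}$ and sum. Since $\ip{\dot p}{\dot r}\le0$, we get $I\le\rho\sum_{k,i}w_kT_kp_{ki}v_{ki}\ln p_{ki}$. Concavity of $\ln^2$ on $[e,\infty)$ gives $\sum_ip_{ki}\ln^2p_{ki}\le\sum_ip_{ki}\ln^2(e/p_{ki})\le\ell^2$. Two applications of Cauchy--Schwarz now yield
\[
I\le\rho^2\ell^2\sum_kw_kT_k,\qquad\|\dot p\|\le\Big(I\sum_k\frac1{w_kT_k}\Big)^{1/2}\le\rho\ell\kappa.
\]
Subtracting from \eqref{eq:v} its $p_k$-average, and using \eqref{eq:qre}, gives
\[
T_kv_{ki}=(\dot r_{ki}-p_k^\top\dot r_k)+\rho\big(r_{ki}(p)-p_k^\top r_k(p)\big).
\]
The rewards are multilinear and bounded by one, so $|\dot r_{ki}|\le\|\dot p\|$. As $\kappa\ge n\ge2$, we conclude that $T_k|v_{ki}|\le4\rho\ell\kappa\le T_{\min}^2/2$.

\emph{Step 2: absorbing the drift.} For $b\le1$ and $z\in\R$,
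\[
bz\le z-1+e^{-z}+b^2.
\]
Indeed, for $b<1$ the maximum of $bz-z+1-e^{-z}$ is $b+(1-b)\ln(1-b)\le b^2$, and the case $b=1$ is immediate. Apply this with $b=2v_{ki}/T_k$ and $z=\ln(p_{ki}/x_{ki})$, multiply by $w_kT_kp_{ki}/2$, and sum:
\[
\ip{\dot p}{\ln(p/x)}\le\frac12\sum_kw_kT_kD(p_k\|x_k)+\frac{2I}{T_{\min}^2}.
\]
With $B=3\ell^2W/\tau_{\min}^3$, Lemma~\ref{lem:derivative} for $\bar T=T$ gives
\[
\dot\Phi\le-\frac{\tau_{\min}}{2\sqrt{1+t}}\,\Phi+\frac{B\tau_{\min}}{6(1+t)^{3/2}}.
\]
Since $\tau_{\min}^2\ge8\ell>9$, the function $\Psi=\Phi-B/(1+t)$ satisfies $\dot\Psi\le-\tau_{\min}\Psi/(2\sqrt{1+t})$. Integrating proves the bound on $\Phi$.

The gap is $2$-Lipschitz, so Pinsker's inequality gives
\[
\Gap(x)\le T_{\max}\ln m+2\Big(2\Phi\sum_kw_k^{-1}\Big)^{1/2}.
\]
Finally, $\Phi(0)\le\sum_kw_k\max_i\ln(1/x_{ki}(0))$, whatever the payoffs.
\end{proof}

\begin{proof}[Proof of part (ii)]
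Suppose that such a constant exists. Doubling the payoffs and replacing $T(t)$ by $2T(2t)$ replaces $x(t)$ by $x(2t)$. We may thus assume the bound for payoffs in $[-2,2]$.

\emph{Step 1: both agents have long memories.} Let $\eta_k(t)=\int_0^te^{-\int_s^tT_k}\,ds\le t$. Consider the game in which agent $k$ has two actions, paying $\lambda$ and $0$ regardless of the opponent. Their score difference is $\lambda\eta_k(t)$. For a given $t$, the choice $\lambda=\min(1,1/\eta_k(t))$ gives gap at least $\lambda/(1+e)$ at time $t$. Hence there are $c,t_0>0$ with
\begin{equation}\label{eq:memory}
\eta_k(t)\ge ct^\beta\qquad\text{for }t\ge t_0,\ k=1,2.
\end{equation}

\emph{Step 2: a long memory lags.} For a continuous function $f$, define
\[
\bar f(t)=\frac1{\eta_2(t)}\int_0^te^{-\int_s^tT_2}f(s)\,ds,\qquad \bar f(0)=f(0).
\]
This is an average of $f$ over $[0,t]$ with nondecreasing density, and $\frac d{dt}\bar f=(f-\bar f)/\eta_2$. For small $\delta>0$, put
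\[
\alpha(t)=\tanh(\delta\eta_1(t)),\qquad\mu(t)=\frac1{10\sqrt{1+t}},\qquad\phi=\bar\alpha+2\mu.
\]
Let $t_1$ and $t_2$ be the first times at which $\phi$ equals $1/4$ and $1/2$. Since $\phi(t)\le\delta t+1/5$, we have $t_1\ge1/(20\delta)$. By \eqref{eq:memory}, $\alpha\ge\tanh2>0.9$ after time $t_\delta=(2/(c\delta))^{1/\beta}$. Thus $\bar\alpha(3t_\delta)\ge0.6$, and $t_2\le3t_\delta$.

Let $M(t)=\max_{s\le t}\phi(s)$. On $[t_1,t_2]$ this function is Lipschitz, and $\dot M=\dot\phi\,\mathbf 1_{\{M=\phi\}}$ almost everywhere. Also $\dot\phi\le(\alpha-\bar\alpha)/\eta_2$. If $\alpha-\bar\alpha\le4\mu$ held on all of $\{M=\phi\}\cap[t_1,t_2]$, we would get
\[
\frac14=M(t_2)-M(t_1)\le\int_{1/(20\delta)}^\infty\frac{4\mu(t)}{ct^\beta}\,dt.
\]
Since $\beta>1/2$, this is false for small $\delta$. So there is $t_*\in[t_1,t_2]$ such that $h=\phi(t_*)=M(t_*)\in[1/4,1/2]$ satisfies
\begin{equation}\label{eq:lag}
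\bar\alpha(t)\le h-2\mu(t)\quad(0\le t\le t_*),\qquad\alpha(t_*)>h+2\mu(t_*).
\end{equation}

\emph{Step 3: a game in which the lag is costly.} Agent 1 chooses $i\in\{-1,1\}$, agent 2 chooses $j\in\{-1,0,1\}$, and
\[
u_1(i,j)=\delta i-ij+h|j|=-u_2(i,j).
\]
Let $a(t)$ and $b(t)$ be the two mean actions, and put $B(t)=\int_0^t|b|$. By \eqref{eq:score}, $a=\tanh y$, where $\dot y=\delta-b-T_1y$ and $y(0)=0$. Hence $|a-\alpha|\le B$ and $|\bar a-\bar\alpha|\le B$. The scores of agent 2's actions $\pm1$, relative to action $0$, are $\eta_2(\pm\bar a-h)$. Therefore
\[
|b|\le\big|e^{\eta_2(\bar a-h)}-e^{\eta_2(-\bar a-h)}\big|\le2\eta_2|\bar a|\,e^{-\eta_2(h-|\bar a|)}.
\]

As long as $t\le t_*$ and $B(t)\le\mu(t_*)$, we have $|\bar a|\le h-\mu(t)$ by \eqref{eq:lag}. We also have $|\bar a|\le\delta t+B$. On this time interval,
\[
\dot B\le\psi(t)(\delta t+B),\qquad\psi(t)=2te^{-\eta_2(t)\mu(t)}.
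\]
Gr\"onwall's inequality gives $B\le K\delta$, where $K=e^{\int_0^\infty\psi}\int_0^\infty t\psi(t)\,dt$. This constant is finite by \eqref{eq:memory} and does not depend on $\delta$. Now $\mu(t_*)\ge\mu(3t_\delta)$, which is of order $\delta^{1/(2\beta)}$ and so exceeds $K\delta$ for small $\delta$. By continuity, the estimates hold on all of $[0,t_*]$.

At time $t_*$ we thus have $a\ge h+\mu(t_*)$ and $\bar a<h$. By the first inequality, agent 2's action $1$ beats both alternatives by at least $\mu(t_*)$. By the second, it has probability at most $1/2$. Hence $\Gap(x(t_*))\ge\mu(t_*)/2$. Since $t_*\to\infty$ as $\delta\to0$, this contradicts the assumed bound.
\end{proof}

\section{Omitted Proofs: Section \ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:irregular}]
\emph{The game.} Agents $1,2,3$ have actions $\pm1$ with means $a_k$, and agent 4 has actions $0,1$ with mean $b$. Define $\Gamma$ by
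\[
u_1=-(a_3+b)(a_1-\tfrac12),\quad u_2=-a_3(a_2-\tfrac12),\quad u_3=a_3(a_1+a_2-1),\quad u_4=b(a_1-\tfrac12).
\]
Let $\Gamma'$ be the game in which agent 4 has only action $0$. In an equilibrium of $\Gamma'$, $a_3\ne0$ would force $a_1=a_2=-\operatorname{sign}a_3$, and agent 3 would deviate. So the equilibria of $\Gamma'$ are given by $a_3=0$ and $a_1+a_2=1$. The profile $(1/4,3/4,0,0)$ is an equilibrium of $\Gamma$ at which agent 4 strictly prefers action $0$. By Lemma~\ref{lem:nash}, the equilibria of $\Gamma$ are those of $\Gamma'$ with $a_1\le1/2$.

Let $\tau=(2,1,1,1)$ and $\tau'=(1,2,1,1)$. Let $\nu\in(0,1/2)$ solve $2\artanh(\frac12-\nu)=\artanh(\frac12+\nu)$. By Corollary~\ref{cor:lex}, as $\epsilon\to0$, the QRE of $\Gamma$ at rates $\epsilon\tau$ tends to $(\frac12-\nu,\frac12+\nu,0,0)$. The QRE $p'$ of $\Gamma'$ at rates $\epsilon\tau'$ tends to $(\frac12+\nu,\frac12-\nu,0,0)$.

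\emph{The schedule.} In phase $j=1,2,\dots$, use the rates $2^{-j}\tau$ if $j$ is even and $2^{-j}\tau'$ if $j$ is odd. Let phase $j$ have length at least $j2^j$. This schedule has all the stated properties. Make each even phase so long that, at its end, $\|\ln x-\ln p(2^{-j}\tau)\|\le2^{-j}$. This is possible by convergence at constant rates.

\emph{The gap does not vanish.} Suppose that $\Gap(x(t))\to0$. Consider an odd phase $j$, starting at time $t_j$, and put $\epsilon=2^{-j}$. Limits below are taken as $j\to\infty$. The variable $z=\ln(b/(1-b))$ satisfies
\[
\dot z=a_1-\tfrac12-\epsilon z,\qquad\epsilon z(t_j)\to-\nu/2.
\]
While $z\le0$, agent 4 plays action $0$ with probability at least $1/2$, so
\begin{equation}\label{eq:cap}
a_1-\tfrac12\le2\Gap(x)=o(1).
\end{equation}
Fix $R>0$. Integrating the equation for $z$ shows that, for large $j$, $\epsilon z\le-\nu e^{-R}/4$ throughout $[t_j,t_j+R/\epsilon]$. On this interval \eqref{eq:cap} holds and $b=o(\epsilon)$ uniformly.

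Agents $1,2,3$ follow the dynamics of $\Gamma'$, except that agent 1's rewards are changed by at most $3b/2$. Let $\Lambda=\sum_{k\le3}D(p_k'\|x_k)$. Equation \eqref{eq:basic} and the proof of Lemma~\ref{lem:derivative} give $\dot\Lambda\le-\epsilon\Lambda+3b$. The strategies of these three agents at time $t_j$ converge to interior points, so $\Lambda(t_j)\le C$ for a constant independent of $j$ and $R$. Thus
\[
\Lambda(t_j+R/\epsilon)\le Ce^{-R}+o(1).
\]
If $R$ is large enough, Pinsker's inequality gives $a_1(t_j+R/\epsilon)\ge\frac12+\frac\nu2$ for all large odd $j$. This contradicts \eqref{eq:cap}.
\end{proof}

\end{document}
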